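# Dynamic treatment effects: the price of not knowing which models are correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential model double robustness asks for valid inference whenever the propensity score model or the outcome model is correct at each exposure, without knowledge of which. We determine what this ignorance costs when the number of exposures $T$ grows. The covariates at each exposure are $d$-dimensional, sub-Gaussian and well conditioned. The correct models have $s$ nonzero coefficients in total, and the wrong ones are unrestricted. The probability of following the whole treatment path is at least a constant $c<1/2$. If the pattern of correct models is known, or belongs to a list of polynomial size, the minimax error is $N^{-1/2}+s\log d/N$. If every pattern is allowed, it is $\sqrt{T/N}+s\log d/N$. Both rates are sharp up to powers of $\log N$, uniformly in $T$. Classical double robustness is therefore nearly free at long horizons, while sequential double robustness can cost a factor $\sqrt T$. Confidence intervals pay a polynomial price even when every outcome model is correct.

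## 1 Introduction

Registries, health records and mobile devices follow individuals through many treatment decisions. To estimate the effect of a sustained treatment, an analyst models both the decision and the expected outcome at every exposure. In a long study some models of each kind will be wrong, and the analyst will not know where.

Zhang, Ji and Bradic (2021) address this problem with high-dimensional covariates. They obtain root-$N$ inference when at least one model is correct at each of two exposures, and they note that the method extends to any finite number $T$. Such a guarantee covers $2^T$ patterns of correct and incorrect models. We ask whether covering all these patterns at once is statistically harder than covering the hardest one alone.

### 1.1 Counterfactual means under many exposures

Let $S_1,\dots,S_T\in[-1,1]^d$ and $Y\in[-1,1]$ be the covariates and outcome that a unit would have if it were always treated. The vector $S_t$ holds the regressors used at exposure $t$, which may include an intercept and summaries of the past. Write $\bar S_t=(S_1,\dots,S_t)$. For binary treatments $A_t$, put $I_t=A_1\cdots A_t$ and $I_0=1$. We observe $N$ independent copies of
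$$O=\big((I_{t-1}S_t,I_t)_{t\le T},\ I_TY\big).$$
The target is $\theta=E(Y)$. A dynamic treatment effect is a difference of two such means.

The propensity scores (PS) and outcome regressions (OR) are
$$\pi_t=P(A_t=1\mid\bar S_t,I_{t-1}=1),\qquad \mu_t=E(Y\mid\bar S_t).$$

**Assumption 1** (Ignorability and overlap). For all $t$, $P(A_t=1\mid\bar S_T,Y,I_{t-1}=1)=\pi_t$. Moreover, $\prod_{t\le T}\pi_t\ge c$ almost surely, for a constant $c\in(0,1)$.

Overlap is imposed on the whole path, so a fixed fraction of the sample completes it. With known propensity scores, inverse weighting has variance at most $1/(cN)$ for every $T$. Any dependence on $T$ must therefore come from the unknown nuisance functions.

A *pattern* is a set $B\subseteq[T]=\{1,\dots,T\}$. Let $\mathcal B$ be a nonempty family of patterns.

**Assumption 2** (Correct models). For some unknown $B\in\mathcal B$,
$$\mu_t=\beta_t^\top S_t\quad(t\in B),\qquad \pi_t=\operatorname{expit}(\gamma_t^\top S_t)\quad(t\notin B).$$

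Classical double robustness corresponds to $\mathcal B=\{\emptyset,[T]\}$. The family $\mathcal B_k=\{B:|B|\ge T-k\}$ permits up to $k$ wrong outcome models at unknown places. Sequential double robustness corresponds to $\mathcal B_T$.

### 1.2 Existing results

In low dimensions, protection has been extended from two patterns (Bang and Robins, 2005) to $T+1$ and to all $2^T$ (Molina et al., 2017; Luedtke et al., 2017; Rotnitzky et al., 2017). These works fix $T$, and the added protection does not change the rate.

For one exposure in high dimensions, Athey et al. (2018) need only a sparse OR, and Wang and Shah (2020) need only a sparse PS. Liu et al. (2023) attain root-$N$ accuracy at the same sparsity without knowing which model is correct. For a fixed number of exposures, Bradic et al. (2024) obtain inference when all models are correct, and Viviano and Bradic (2021) when all ORs are. Zhang et al. (2021) allow every pattern, assuming sparsity and overlap for the limits of the wrong models. None of these results identifies a cost of not knowing the pattern.

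Long horizons have been studied in off-policy evaluation. Jia et al. (2024) prove an exponential lower bound when the value model is correct and overlap holds for the state at each time. Tkachuk et al. (2025) prove a polynomial upper bound when the values of all policies are linear. Neither considers models that are correct at unknown times. We know of no earlier minimax rates for sequential double robustness with growing $T$.

### 1.3 The cost of an unknown pattern

We show that the minimax error over $\mathcal B_k$ is
$$\sqrt{k/N}+s\log d/N,\qquad 1\le k\le T,$$
up to logarithms. For any single pattern, the first term is only $N^{-1/2}$.

For the upper bound, we compare two candidate sets of models by using the running maximum of their disagreement as a balancing weight. This prevents errors from compounding over exposures. We also show that averaging candidates with a common pattern makes their errors second order. Uncertainty about coefficients then contributes $s\log d/N$, whereas uncertainty about the pattern contributes $\sqrt{\log|\mathcal B|/N}$.

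For the lower bound, we create about $k$ subpopulations, each passing through its own short block of exposures. In each block a few outcome models are wrong, by amounts that the $N/k$ available units cannot detect. We choose these errors so that pooling the blocks does not help either.

## 2 Model classes and moment conditions

**Assumption 3** (Sparsity). The vectors $(\beta_t)_{t\in B}$ and $(\gamma_t)_{t\notin B}$ have at most $s$ nonzero entries in total, each bounded by $N$ in absolute value. The dimensions satisfy $s\ge3T$, $s\log d\le N$ and $d\ge\max(N,s^3)$.

**Assumption 4** (Design). For a constant $\kappa\ge1$, all $t$ and all $v\in\mathbb R^d$,
$$\|v^\top S_t\|_{\psi_2}\le\kappa\|v\|_2,\qquad E(v^\top S_t)^2\ge\kappa^{-2}\|v\|_2^2.$$

Here $\|X\|_{\psi_2}=\inf\{x>0:E\exp(X^2/x^2)\le2\}$. Assumption 4 is the design condition of Zhang et al. (2021), applied to the regressors of each exposure.

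Let $\mathcal M(\mathcal B)$ be the class of laws satisfying Assumptions 1–4. We take the laws of $O$ to be dominated by one $\sigma$-finite measure that charges every record with entries in $\{-1,0,1\}$. The minimax risk is
$$\mathcal R(\mathcal B)=\inf_{\hat\theta}\sup_{P\in\mathcal M(\mathcal B)}E_P|\hat\theta-\theta(P)|.$$

Call a sequence $w=(w_0,\dots,w_T)$ *adapted* if $w_0$ is constant and $w_t$ is a function of $\bar S_t$. Its variation along the observed path is
$$|w|_V=|w_0|+\sum_{t=1}^TI_t|w_t-w_{t-1}|.$$

A *specification* $a=(B,m,p)$ consists of a pattern $B$ together with:

- a number $m_0\in[-1,1]$, the proposed value of $\theta$;
- functions $m_t=\beta_t^\top S_t$ with $\|\beta_t\|_2\le\kappa$, for $t\in B$;
- adapted functions $p_t\in(0,1]$, with $p_t=1$ for $t\in B$ and $\prod_tp_t\ge c/2$ everywhere.

Specifications with a common pattern form a convex set, because the logarithm is concave. Put $W_t(p)=\prod_{u\le t}p_u^{-1}$, with $W_0=1$. Define two functions of $O$:
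$$\Psi_B(f,p)=\sum_{t\notin B}I_{t-1}f_t(A_t-p_t),$$
$$\Gamma_B(w,m)=w_0m_0+\sum_{t\in B}I_{t-1}(A_tw_t-w_{t-1})m_t-I_Tw_TY.$$

The *defect* $e(a,R)$ of a specification $a$ under a law $R$ is the supremum of the following quantities:

1. $|E_R\Psi_B(f,p)|$, over adapted $f$ with $|f_t|\le1$;
2. $|E_R\Gamma_B(fW(p),m)|$, over adapted $f$ with $|f|_V\le1$ on every path and $f_t=f_{t-1}$ for $t\notin B$.

Products of sequences are taken termwise. A correct specification has defect zero.

## 3 Minimax estimation and inference

Throughout, $L=\lceil\log N\rceil$.

**Theorem 3.1** (Convergence rates). *For every $c\in(0,1)$ and $\kappa\ge1$ there is a constant $C=C(c,\kappa)$ such that, for every $T$ and $\mathcal B$,*
$$\mathcal R(\mathcal B)\le CL^C\left\{\sqrt{\frac{1+\log|\mathcal B|}{N}}+\frac{s\log d}{N}\right\}.$$

In the next two theorems, $c<1/2$, $\kappa$ exceeds a universal constant, and $N\ge N_0(c)$. The constant $C$ is universal.

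**Theorem 3.2** (Lower bounds).

*(a) For every $\mathcal B$, $\ \mathcal R(\mathcal B)\ge C^{-1}L^{-2}(N^{-1/2}+s\log d/N)$.*

*(b) For $1\le k\le T$, $\ \mathcal R(\mathcal B_k)\ge C^{-1}L^{-8}\sqrt{k/N}$. This holds even when each correct model has at most three nonzero coefficients.*

Since $|\mathcal B_k|\le(T+1)^k$, the bounds match in every row of Table 3.1.

**Table 3.1.** Minimax rates for $c<1/2$, up to powers of $\log N$.

| Protection required | Number of patterns | Rate |
|---|---|---|
| One known pattern | $1$ | $N^{-1/2}+s\log d/N$ |
| All PS or all OR models correct | $2$ | $N^{-1/2}+s\log d/N$ |
| PS correct until an unknown time, OR afterwards | $T+1$ | $N^{-1/2}+s\log d/N$ |
| At most $k$ wrong OR models | at most $(T+1)^k$ | $\sqrt{k/N}+s\log d/N$ |
| One correct model per exposure | $2^T$ | $\sqrt{T/N}+s\log d/N$ |

**Remark 1** (The separation). Take $T\asymp N^{1/3}$, $s=3T$ and $d$ polynomial in $N$. Up to logarithms, each single pattern permits error $N^{-1/2}$, while their union permits only $N^{-1/3}$. The restriction $c<1/2$ is natural for treatment effects. Two paths that differ at the first exposure cannot both have probability above $1/2$.

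By Markov's inequality, Theorem 3.1 gives uniformly valid confidence intervals whose length has the stated order. One might hope for intervals that shrink to root-$N$ length whenever the extra protection is unnecessary. The next result rules this out.

**Theorem 3.3** (Inference under correct outcome models). *Suppose an interval has coverage at least $0.95$ throughout $\mathcal M(\mathcal B_k)$. Its expected length is at least $C^{-1}L^{-8}\sqrt{k/N}$ at some law in this class. It is at least $C^{-1}L^{-8}k^{1/4}N^{-1/2}$ at some law for which every outcome model is correct.*

## 4 Theoretical results for the nuisance specifications

Two results underlie Theorem 3.1. A *mixture* means a finite convex combination of laws satisfying Assumptions 1 and 4. It need not satisfy ignorability. We write $H(R,R')^2=\int(\sqrt{dR}-\sqrt{dR'})^2$, computed from the laws of $O$. The notation $x\lesssim y$ means $x\le CL^Cy$ with $C=C(c,\kappa)$.

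### 4.1 Results for different patterns

For $a=(B,m,p)$ and $a'=(B',m',p')$, set
$$\delta(a,a')=|m_0-m_0'|\vee\max_{t\in B\cap B'}\|\beta_t-\beta_t'\|_2.$$

**Theorem 4.1.** *For any two specifications and any mixture $R$,*
$$\delta(a,a')\lesssim e(a,R)+e(a',R)+N^{-1}.$$

The proof adapts the pathwise form of Doob's inequality (Acciaio et al., 2013) to units that leave the treatment path.

### 4.2 Results for a common pattern

**Theorem 4.2.** *Consider finitely many specifications $a$ with a common pattern, probabilities $\Pi_a$, and mixtures $R_a$ with $e(a,R_a)\lesssim N^{-1}$. Put $\bar a=\sum_a\Pi_aa$ and $R=\sum_a\Pi_aR_a$. Then*
$$e(\bar a,R)\lesssim\sum_a\Pi_aH(R_a,R)^2+N^{-1}.$$

For a single specification, the available bound on $e(a,R)$ is linear in $H(R_a,R)$. Averaging makes it quadratic. Specifications with different patterns cannot be averaged in this way, and Theorem 3.2(b) shows that the resulting loss is unavoidable.

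## 5 Discussion

With many exposures, the choice of a robustness guarantee affects the attainable rate. Reducing the plausible patterns to a list of polynomial size can improve the error by a factor of about $\sqrt T$. Knowing the pattern exactly improves it further by at most logarithms.

Our upper bound is information-theoretic. The estimator comes from a minimax theorem, and we prove neither computational efficiency nor asymptotic normality. The logarithmic factors are not optimized.

The proof of Theorem 3.1 applies unchanged when the dimension varies with $t$ and stays below $d$. It therefore covers regressors containing the entire history. The lower bound uses regressors that are well conditioned at each exposure, but not jointly across exposures. We leave open the exact rate under joint conditioning, and the exact rate for $c\ge1/2$.

# Supplementary Material

## A Notation

We write $\|\cdot\|_R$ for the $L^2(R)$ norm and $\pi_t^R=R(A_t=1\mid\bar S_t,I_{t-1}=1)$. Put
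$$U(p,p')=\sum_tI_{t-1}|p_t-p_t'|,\qquad m^*=1\vee\max_{t\in B}|m_t|.$$
Constants $C$ may change between lines. Assumption 3 implies $T\le s\le N$.

## B Auxiliary lemmas

These lemmas are proved in Section D.

**Lemma S.1.** *Let $R,R'$ be mixtures.*

*(a) Assumption 4 holds under $R$, and $E_R(I_TX)\ge cE_RX$ for every nonnegative function $X$ of $\bar S_T$.*

*(b) Let $X=1\vee\max_t|v_t^\top S_t|$ with $\|v_t\|_2\le\kappa$. There is $C_1=C_1(\kappa)$ such that $E_R(X^r;X>C_1\sqrt L)\le C_{r,\kappa}N^{-3}$ for each fixed $r\ge1$. Hence $E_R(X^r\xi)\lesssim E_R\xi+N^{-1}$ whenever $0\le\xi\le CN$.*

*(c) For any function $\phi$ of $O$,*
$$|E_R\phi-E_{R'}\phi|\le H(R,R')(\|\phi\|_R+\|\phi\|_{R'}),\qquad \big|\|\phi\|_R-\|\phi\|_{R'}\big|\le\|\phi\|_\infty H(R,R').$$

**Lemma S.2.** *(a) We have $|ww'|_V\le|w|_V|w'|_V$. The absolute coefficients of $m_0$, the $m_t$ and $Y$ in $\Gamma_B(w,m)$ sum to at most $2|w|_V$.*

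*(b) Suppose $p,p'$ take values in $(0,1]$ and have products at least $c^2/4$. Then*
$$|W(p')-W(p)|_V\le CU(p,p'),\qquad |W(p')-W(p)-\dot W_p(p'-p)|_V\le CU(p,p')^2,$$
*where $\dot W_p$ is a linear map.*

**Lemma S.3.** *(a) The defect is convex in $R$. For mixtures $R,R'$,*
$$E_R\sum_{t\notin B}I_{t-1}|\pi_t^R-p_t|\le e(a,R),\qquad e(a,R')\lesssim e(a,R)+H(R,R').$$

*(b) Each $P\in\mathcal M(\mathcal B)$ can be assigned a specification $a(P)$ with $B\in\mathcal B$, $m_0\in N^{-1}\mathbb Z$, $|m_0-\theta(P)|\le N^{-1}$ and $e(a(P),P)\le C/N$. For each value of $(B,m_0)$, at most $d^{Cs}$ specifications are used.*

**Lemma S.4.** *There is a random variable $\Xi$ with $|\Xi|\le L^4$ and $P(\Xi\ne1)\le L^{-2}$ whose odd moments of order at most $L$ vanish.*

## C Proofs of the main results

### C.1 Proofs of the results in Section 3

**Proof of Theorem 3.1.** We use Theorems 4.1 and 4.2, which are proved independently in Section C.2.

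**Step 1: reduction to a prior.** Estimators with values in $[-1,1]$ form a convex, weak-star compact subset of $L^\infty$. Each risk $E_P|\hat\theta-\theta(P)|$ is convex and lower semicontinuous on this set. For such a family of functions, the minimax theorem of Fan (1953) equates the minimax value with the supremum of Bayes risks over finitely supported priors. Fix such a prior.

**Step 2: information.** We apply the chain rule to predictive laws, as in Yang and Barron (1999). Draw $P$ from the prior, let $a=a(P)$, and put $\tau=(B,m_0)$. Let $R^i$ be the conditional mean of $P$ given $O_1,\dots,O_{i-1}$. Define $R^i_\tau$ and $R^i_a$ by conditioning additionally on $\tau$ and on $a$.

Squared Hellinger distance is at most Kullback–Leibler divergence. The chain rule for mutual information and Lemma S.3(b) therefore give
$$\sum_{i=1}^NE\,H(R^i_\tau,R^i)^2\le\log\{(2N+1)|\mathcal B|\},\qquad \sum_{i=1}^NE\,H(R^i_a,R^i_\tau)^2\le Cs\log d.\tag{C.1}$$

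**Step 3: posterior accuracy.** Condition on $O_1,\dots,O_{i-1}$. By convexity, $e(a,R_a^i)\le C/N$. Let $\bar a_\tau$ be the posterior mean of $a$ given $\tau$. Its pattern and its value $m_0$ are those of $\tau$. Theorem 4.2 and Lemma S.3(a) yield
$$e(\bar a_\tau,R^i)\lesssim x^i_\tau:=E\{H(R_a^i,R_\tau^i)^2\mid\tau,O_1,\dots,O_{i-1}\}+H(R^i_\tau,R^i)+N^{-1}.$$
By Theorem 4.1, any two labels in the posterior support satisfy
$$|m_0(\tau)-m_0(\tau')|\lesssim x^i_\tau+x^i_{\tau'}.$$
Averaging over independent posterior draws shows that the posterior mean $\hat\theta_i$ of $m_0$ satisfies $E|\hat\theta_i-\theta|\lesssim Ex_\tau^i$. By (C.1) and Cauchy–Schwarz, $N^{-1}\sum_i\hat\theta_i$ has Bayes risk of the claimed order. ∎

The lower bounds use Le Cam's method. Suppose two priors put $\theta$ at $\pm\epsilon\{1+o(1)\}$ and their sample mixtures are at total variation distance $o(1)$. Then the minimax risk is at least $\epsilon\{1-o(1)\}$. All $o(1)$ terms below are uniform in $T,k,s,d$.

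**Proof of Theorem 3.2(a).** We use laws for which both models are correct at every exposure, so that they belong to every $\mathcal M(\mathcal B)$.

For the first term, let $S_t$ consist of an intercept and independent fair signs, and take $\pi_t=\operatorname{expit}(2L)$. Let $Y$ be an independent sign with mean $\pm L^{-1}N^{-1/2}$. The two sample laws are at distance $o(1)$.

The second term uses a sparse prior in the manner of Cai and Guo (2017). Let $S_1=(1,Z)$ with $Z\in\{\pm1\}^{d-1}$. Put $n=\lfloor s/2\rfloor$ and $\alpha^2=\log d/(NL^2)$. Form $n$ disjoint groups of $\ell=\lfloor(d-1)/n\rfloor$ coordinates. Let $v$ contain one uniformly chosen coordinate from each group, and set $\Sigma_v=\alpha\sum_{j\in v}Z_j$.

Under a reference law, $Z$, $Y$ and $A_1$ are independent, the signs are fair, and $P(A_1=1)=3/4$. For $\sigma=\pm1$, consider the signed density
$$\Lambda_v=A_1(1+\sigma Y\Sigma_v)+(1-A_1)\prod_{j\in v}(1+\alpha Z_j)$$
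of $(Z,A_1,A_1Y)$. It has mean one, and $E\Lambda_v\Lambda_{v'}\le e^{\alpha^2|v\cap v'|}$. Hence
$$\|E_v\Lambda_v^{\otimes N}-1\|_2^2\le\exp(nd^{1/L^2}/\ell)-1=o(1),$$
because $n/\ell\le Cd^{-1/3}$.

Restrict $\Lambda_v$ to $\{|\Sigma_v|\le1/4\}$ and renormalize. Since $n\alpha^2\le1/(2L^2)$, Hoeffding's inequality bounds the reference probability of the removed set by $2e^{-L^2/16}$. By Cauchy–Schwarz, the change in $L^1$ is smaller than every power of $1/N$. The resulting sample mixture thus remains within $o(1)$ of the reference law.

Under the restricted law, $\mu_1=\sigma\Sigma_v$. The odds of $A_1=0$ are $\frac13\prod_{j\in v}(1+\alpha Z_j)$, so $\pi_1$ is logistic and at least $2/3$. On the retained set, the density of $Z$ lies between $1/2$ and $2$. The usual moment bounds for sums of signs then give Assumption 4.

At later exposures, take $S_t=(1,Y,\text{fair signs})$ and $\pi_t=\operatorname{expit}(2L)$. Any pattern uses at most $n+T\le s$ coefficients. Finally, $\theta=\sigma n\alpha^2\{1+o(1)\}/4$. ∎

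**Proof of Theorem 3.2(b).** For $k<L^2$ the claim follows from (a), so assume $k\ge L^2$.

We use random propensity tables as in Robins and Ritov (1997), and moment matching as in Lepski et al. (1999). Jia et al. (2024) also exploit the fact that merging indistinguishable states can inflate weights. The role of the wrong models resembles that of the outliers in Carpentier et al. (2021).

**Step 1: parameters.** Put
$$J=\lfloor k/L^2\rfloor,\quad h=1/L,\quad q=1-2h-h^2,\quad l=h+h^2,\quad \epsilon=L^{-7}\sqrt{J/N}.$$
Let $K$ be the least integer with $q^K\le J/N$, so that $K+1\le L^2$. Divide the first $J(K+1)$ exposures into $J$ blocks of $K+1$ steps.

Set $b_r=\{(1-h)/q\}^{r-1}$. Since $(1-h)^2=q+2h^2$ and $q\ge1/2$,
$$q^{r-1}b_r^2\le e^4,\qquad b_r\le e^2\sqrt{2N/J}\qquad(r\le K+1).\tag{C.2}$$

Fix $\sigma=\pm1$. Independently for each block, draw independent copies $\Xi_2,\dots,\Xi_K$ of the variable in Lemma S.4, and set $\Xi_1=\Xi_{K+1}=0$. Define
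$$u_r=\sigma\epsilon b_r(1-\Xi_r),\qquad \eta_r=(1-h)u_r-qu_{r+1}=\sigma\epsilon(1-h)b_r(\Xi_{r+1}-\Xi_r).\tag{C.3}$$
For large $N$, (C.2) gives $|u_r|\le CL^{-3}\le h^2$ and $|\eta_r|\le l$.

For each block, also draw a uniform index $v\in[d-4]$. For each exposure, draw a table that independently marks each point of $\{\pm1\}^{d-4}$ with probability $2h$. These draws constitute the prior.

**Step 2: the laws.** The covariates are $S_t=(1,F_t,V_t,G_t,Z_t)$. A unit belongs to one of the following classes.

- With probability $1/4$ each, it has $Y=1$ or $Y=-1$. Then $F_t=0$ and $V_t=Y$ throughout.
- With probability $1/4$, it has $Y=0$. Then $F_t=1$ and $V_t=0$ throughout.
- With probability $1/(4J)$ each, it belongs to block $j\in[J]$. Then $F_t=1$ before block $j$, and $F_t=0$ from that block onwards.

A unit of block $j$ is *active* from the first step of that block until it *resolves*. Resolving at a step means that a sign $Y$ is drawn. The unit has $V_t=0$ through that step and $V_t=Y$ afterwards.

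Set $G_t=1$ for active units. For other units, draw $G_t$ uniformly from $\{-1,0\}$. Unless stated otherwise, $Z_t$ is a fresh vector of fair signs. Inactive units have $\pi_t=1$, subject to the adjustment below.

Active units follow three rules.

1. *OR step: $r\le K$ and $\Xi_r=1$.* If $Z_t$ is marked, then $\pi_t=1/2$ and the unit resolves with a fair sign. If $Z_t$ is unmarked, then $\pi_t=1$. An unmarked unit stays active with probability $q/(1-2h)$, and otherwise resolves with mean $-qu_{r+1}/h^2$.
2. *PS step: $r\le K$ and $\Xi_r\ne1$.* Here $\pi_t=1-h$. The unit stays active with probability $q/(1-h)$, and otherwise resolves with mean $\eta_r/l$.
3. *Last step: $r=K+1$.* The coordinate $Z_{t,v}$ has mean $1/8$, and $\pi_t=\frac34(1+Z_{t,v}/8)^{-1}\in\{2/3,6/7\}$. The unit resolves with mean $8u_{K+1}Z_{t,v}$.

At PS steps and last steps, the logit of the active units' propensity is a positive affine function of $Z_{t,v}$. We give every unit this logit plus $4L(1-G_t)$. The PS is then exactly logistic, with at most three nonzero coefficients. The propensity of an inactive unit changes by at most $N^{-4}$.

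**Step 3: membership in the model.** By backward induction, a unit that is active at step $r$ has mean outcome $u_r$. For $r\le K$ this also holds given its whole covariate history. In particular, at an OR step both marked and unmarked units have mean $0=u_r$.

Since $u_1=\sigma\epsilon$, we get $\theta=\sigma\epsilon/4$. At an OR step of block $j$,
$$\mu_t=V_t+\sigma\epsilon\,\frac{J-j}{2J-j}\,F_t.$$
After the last block, $\mu_t=V_t$. Assumptions 2 and 3 therefore hold with a pattern in $\mathcal B_k$.

The three classes that are never active give linearly independent values of $(1,F_t,V_t)$. Within these classes, $G_t$ and $Z_t$ are independent noise. The second-moment matrix of $S_t$ is thus bounded below by a universal constant. The coordinates of $Z_t$ are independent signs, of which at most one is biased, and there are only four other coordinates. This verifies Assumption 4.

Let $r_0=\lfloor(1-2c)L/2\rfloor$. Since $KL^{-2}\le1$, the prior probability that some block has more than $r_0$ PS steps is at most $J/r_0!=o(1)$. A unit meets at most one marked OR step or last step while active, because either resolves it. Outside the exceptional prior event,
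$$\prod_t\pi_t\ge\tfrac12(1-r_0/L)(1-TN^{-4})\ge c.$$
Conditioning the prior on this good event changes the sample mixture by $o(1)$. It therefore suffices to compare the unconditioned mixtures.

**Step 4: simplifying the mixtures.** Each of the following replacements costs $o(1)$ in total variation.

First, restore $\pi_t=1$ for inactive units. This costs at most $TN^{-3}$.

Second, replace table lookups by independent marks. The two experiments can be coupled to agree unless two units share a vector $Z_t$ at an OR step. That event has probability at most $TN^22^{4-d}$. After this replacement, OR steps and PS steps have the same observable form. At step $r\le K$, an active unit:

- leaves the treatment path with probability $h$;
- remains on the path and active with probability $q$;
- remains on the path and resolves with sign $y$ with probability $(l+y\eta_r)/2$.

Third, replace every last step by a reference step, in which $Z_t$ and $Y$ are fair and $\pi_t=3/4$. The likelihood ratio of the original last step to the reference step is
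$$1+Z_{t,v}\{8u_{K+1}A_tY+(1-A_t)/2\}.$$
The inner product of two such ratios is $1$ for different indices and at most $2$ for equal indices. If $n'_j$ units reach the last step of block $j$, the mixture over $v$ thus has chi-square divergence at most $2^{n'_j}/(d-4)$.

The count $n'_j$ is binomial with mean $Nq^K/(4J)\le1/4$. The total Kullback–Leibler divergence is therefore at most $Je^{1/4}/(d-4)=o(1)$.

**Step 5: moment matching.** Condition on the classes of all units. The blocks are then independent. The size $n_j$ of block $j$ has mean $N/(4J)\ge L^2/4$. By Chernoff's bound, all $n_j\le N/J$ with probability $1-o(1)$.

Take as reference the law with every $\eta_r=0$. One unit in a given block has likelihood ratio $1+\phi$, where
$$\phi=\sum_{r\le K}\mathbf 1\{\text{observed to resolve at step }r\}\,Y\eta_r/l.$$
This function has reference mean zero. By (C.2) and (C.3),
$$E\phi^2=\sum_{r\le K}q^{r-1}\eta_r^2/l\le CL^{11}\epsilon^2=CL^{-3}J/N.\tag{C.4}$$

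Expand $\prod_{i\le n_j}\{1+\phi(O_i)\}$ over subsets of the units. Terms belonging to different subsets are orthogonal, also after averaging over the prior. By (C.3), a term of order $n$ is a polynomial of degree $n$ in the independent variables $\sigma\Xi_r$. For $n\le L$, its prior mean does not depend on $\sigma$.

The two averaged likelihood ratios therefore have squared $L^2$ distance at most
$$4\sum_{n>L}\binom{n_j}{n}(CL^{-3}J/N)^n\le4/L!.$$
Summing over blocks bounds the total variation distance by $J/\sqrt{L!}=o(1)$. Since $\theta=\pm\epsilon/4$ and $J\ge k/(2L^2)$, the claim follows. ∎

**Proof of Theorem 3.3.** Suppose two priors fix $\theta$ at $\theta_0$ and $\theta_1$, and their sample mixtures are at distance $o(1)$. Under the first mixture, the interval contains both values with probability at least $0.9-o(1)$. Its expected length is then at least $|\theta_1-\theta_0|/2$ at some law in the support of the first prior.

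For $k<L^2$, both claims follow from the first pair of laws in the proof of Theorem 3.2(a). For $k\ge L^2$, the first claim follows from the priors used for Theorem 3.2(b).

For the second claim, build the first prior with $\epsilon=0$. Make every step $r\le K$ an OR step and every last step a reference step, with $\pi_t=1$ for inactive units. Then $\mu_t=V_t$ for all $t$ and $\theta=0$. The sample mixture is within $o(1)$ of the reference law of Step 5.

For the second prior, use the original construction with $\sigma=1$ and with $\epsilon$ replaced by $\epsilon J^{-1/4}$. Steps 1–4 remain valid. Since $E\Xi=0$, the first-order terms in Step 5 vanish. By (C.4), each block has chi-square divergence at most
$$\sum_{n\ge2}(CL^{-3}J^{-1/2})^n/n!\le C'L^{-6}/J$$
from the reference. The total divergence is $o(1)$, while $\theta=L^{-7}J^{1/4}N^{-1/2}/4$. ∎

### C.2 Proofs of the results in Section 4

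**Proof of Theorem 4.1.** All expectations are under $R$. Put $D=B\cap B'$, $e=e(a,R)+e(a',R)+N^{-1}$ and $\delta=\delta(a,a')$. We may assume $\delta>0$. Note that $\delta\le2\kappa$.

**Step 1: common weights.** Let $\tilde p$ equal $p$ off $B$ and $p'$ on $B$. Let $\tilde p'$ equal $p'$ off $B'$ and $p$ on $B'$. Both sequences equal $1$ on $D$ and have products at least $c^2/4$. They differ only outside $B\cup B'$. Lemma S.3(a) gives
$$E\sum_{t\notin D}I_{t-1}|\pi_t^R-\tilde p_t|\le e,\qquad E\,U(\tilde p,\tilde p')\le e.\tag{C.5}$$

Let $f$ be adapted, with $|f|_V\lesssim1$ on every path and $f_t=f_{t-1}$ for $t\notin D$. Set $w=fW(\tilde p)$ and $w'=fW(\tilde p')$. The sequence $w/W(p)$ changes only on $B$ and has variation $\lesssim1$. Hence $|E\Gamma_B(w,m)|\lesssim e$. Moreover,
$$\Gamma_B(w,m)-\Gamma_D(w,m)=\sum_{t\in B\setminus B'}I_{t-1}w_t(A_t-p_t')m_t.$$
In the expectation of this sum, replace $A_t$ by $\pi_t^R$. Then (C.5) and Lemma S.1(b) give $|E\Gamma_D(w,m)|\lesssim e$. By symmetry, $|E\Gamma_D(w',m')|\lesssim e$.

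By Lemma S.2, $|\Gamma_D(w-w',m')|\lesssim m'^*U(\tilde p,\tilde p')$, and this has mean $\lesssim e$. We conclude that
$$|E\{\Gamma_D(w,m)-\Gamma_D(w,m')\}|\lesssim e.\tag{C.6}$$

**Step 2: the running maximum.** For $t\in D\cup\{0\}$, put $\Delta_t=(m_t-m_t')/\delta$. Define
$$M_t=\max\{(\Delta_u)_+:u\le t,\ u\in D\cup\{0\}\},\qquad \omega_t=I_tW_t(\tilde p),\qquad \lambda=8/c^3.$$
By Assumption 4, $E|\Delta_t|^\lambda\ge\kappa^{-\lambda}$ for some $t$. After exchanging $a$ and $a'$ if necessary, we have $EM_T^\lambda\ge\kappa^{-\lambda}/2$.

Apply (C.6) with $f_t=(M_t\wedge C_1\sqrt L)^{\lambda-1}$. This sequence is nondecreasing, so its variation is $\lesssim1$. By Lemmas S.1(b) and S.2(a), removing the truncation changes the expectation by $O(N^{-1})$. Thus $\delta|E\Theta|\lesssim e$, where
$$\Theta=M_0^\lambda+\sum_{t\in D}\omega_{t-1}\big(A_tM_t^{\lambda-1}-M_{t-1}^{\lambda-1}\big)\Delta_t.$$

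**Step 3: a pathwise inequality.** Whenever $M_t>M_{t-1}$, we have $\Delta_t=M_t$. Therefore, for $t\in D$,
$$(M_t^{\lambda-1}-M_{t-1}^{\lambda-1})\Delta_t\ge(1-1/\lambda)(M_t^\lambda-M_{t-1}^\lambda).$$
For these $t$ we also have $\Delta_t\le M_t$ and $(1-A_t)\omega_{t-1}=\omega_{t-1}-\omega_t$. Put
$$Q=M_0^\lambda+\sum_{t=1}^T\omega_{t-1}(M_t^\lambda-M_{t-1}^\lambda)\le4c^{-2}M_T^\lambda.$$
It follows that
$$\Theta\ge(1-1/\lambda)Q-\sum_{t\in D}(\omega_{t-1}-\omega_t)M_t^\lambda.$$
Summation by parts gives $Q=\omega_TM_T^\lambda+\sum_{t=1}^T(\omega_{t-1}-\omega_t)M_t^\lambda$. Since $\omega_T\ge I_T$ and $Q/\lambda\le cM_T^\lambda/2$,
$$\Theta\ge(I_T-c/2)M_T^\lambda+\sum_{t\notin D}I_{t-1}W_t(\tilde p)(\tilde p_t-A_t)M_t^\lambda.$$

By Lemma S.1(a), the first term has mean at least $c\kappa^{-\lambda}/4$. By (C.5) and Lemma S.1(b), the mean of the sum has absolute value $\lesssim e$. Multiplying by $\delta\le2\kappa$ and using Step 2 gives $\delta\lesssim e$. ∎

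**Proof of Theorem 4.2.** Write $\bar a=(B,\bar m,\bar p)$, $H_a=H(R_a,R)$ and $\mathcal I=\sum_a\Pi_aH_a^2+N^{-1}$.

**Step 1: first-order bounds.** Lemma S.3(a) and Theorem 4.1 give
$$\delta(a,b)\lesssim H_a+H_b+N^{-1}$$
for any two of the specifications.

To compare their propensities, let $U=U(p_a,p_b)$ and
$$f_t=\operatorname{sgn}(p_{b,t}-p_{a,t})\sum_{u\le t}|p_{b,u}-p_{a,u}|.$$
Every specification satisfies $\sum_t(1-p_t)\le\log(2/c)$. Hence $|f_t|\le C$, $U\le C$ and $|\Psi_B(f,p_a)|\le CU$. Also,
$$\Psi_B(f,p_a)-\Psi_B(f,p_b)\ge U^2/2.$$
Take expectations under $R_b$. The assumed defect bounds and Lemma S.1(c) give
$$\|U\|_{R_b}^2\lesssim(H_a+H_b)(\|U\|_{R_b}+H_a+H_b)+N^{-1}.$$
Thus $\|U\|_{R_b}\lesssim H_a+H_b+N^{-1/2}$. By Lemma S.1(c), the same bound holds under $R$ and $R_a$.

Put $U_a=U(p_a,\bar p)$ and $X_a=\max_{t\in B\cup\{0\}}|m_{a,t}-\bar m_t|$. Averaging the preceding bounds over $b$ and using Lemma S.1(b), we obtain
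$$\|U_a\|+\|X_a\|\lesssim H_a+\sqrt{\mathcal I}\quad\text{in both }L^2(R)\text{ and }L^2(R_a).\tag{C.7}$$

**Step 2: cancellation.** Fix a test sequence $f$ in the definition of the defect. Let $\phi_a$ and $\bar\phi$ be the corresponding moment functions for $a$ and $\bar a$. We claim that
$$|\phi_a-\bar\phi|\le C(X_a+\bar m^*U_a),\qquad \Big|\sum_a\Pi_a\phi_a-\bar\phi\Big|\le C\sum_a\Pi_a(X_aU_a+\bar m^*U_a^2).\tag{C.8}$$
For $\Psi_B$ this holds because the moment is affine in $p$.

For $\Gamma_B$, put $w_a=fW(p_a)$ and $\bar w=fW(\bar p)$. Then
$$\phi_a-\bar\phi=\Gamma_B(w_a-\bar w,\bar m)+\{\Gamma_B(w_a,m_a)-\Gamma_B(w_a,\bar m)\}.$$
Lemma S.2 gives the first bound in (C.8). The term in braces is bilinear in $(w_a,m_a-\bar m)$. Since $m_a-\bar m$ averages to zero, we may replace $w_a$ there by $w_a-\bar w$ when averaging. Lemma S.2(b) also gives $|\sum_a\Pi_a(w_a-\bar w)|_V\le C\sum_a\Pi_aU_a^2$, because the linear terms average to zero. This proves the second bound.

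**Step 3: conclusion.** Since $R=\sum_a\Pi_aR_a$,
$$E_R\bar\phi=\sum_a\Pi_aE_{R_a}\phi_a+\sum_a\Pi_a(E_{R_a}-E_R)(\bar\phi-\phi_a)+E_R\Big(\bar\phi-\sum_a\Pi_a\phi_a\Big).$$
The first term has absolute value $\lesssim N^{-1}$. By (C.7), (C.8) and Lemma S.1, the other two have absolute value
$$\lesssim\sum_a\Pi_a(H_a+\sqrt{\mathcal I})^2\lesssim\mathcal I.$$
These bounds are uniform in $f$. ∎

## D Proofs of the auxiliary lemmas

**Proof of Lemma S.1.** Under Assumption 1, $E(I_T\mid\bar S_T,Y)=\prod_t\pi_t\ge c$. The resulting inequality and the moment inequalities in Assumption 4 are linear in the law, so they pass to mixtures. This proves (a).

For (b), integrate the union bound $R(X>x)\le2T\exp(-x^2/\kappa^4)$, valid for $x\ge1$.

For (c), let $r,r'$ be the densities of $O$. Apply Cauchy–Schwarz to $\phi(\sqrt r+\sqrt{r'})(\sqrt r-\sqrt{r'})$, and the triangle inequality to $\phi\sqrt r$ and $\phi\sqrt{r'}$. ∎

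**Proof of Lemma S.2.** On the times with $I_t=1$, $|w|_V$ is the $\ell_1$ norm of the coefficients of $w$ in the basis $\mathbf 1\{t\ge u\}$. This basis is closed under multiplication, which gives the product inequality.

The coefficients in $\Gamma_B$ consist of $w_0$, some increments of $w$ along the observed path, and at most one final value of $-w$. This completes (a).

For (b), put $p^x=p+x(p'-p)$ for $x\in[0,1]$, and $\Lambda_t^x=-\sum_{u\le t}\log p_u^x$. Concavity gives $\prod_tp_t^x\ge c^2/4$. Consequently,
$$|W(p^x)|_V\le C,\qquad|\partial_x\Lambda^x|_V\le CU(p,p'),\qquad|\partial_x^2\Lambda^x|_V\le CU(p,p')^2.$$
Differentiate $W(p^x)=\exp(\Lambda^x)$ twice, and apply (a) and Taylor's formula. ∎

**Proof of Lemma S.3.** The defect is a supremum of absolute values of linear functionals, so it is convex. The choice $f_t=\operatorname{sgn}(\pi_t^R-p_t)$ gives the first inequality in (a). All moment functions are bounded by $Cm^*$, so Lemma S.1 gives the second.

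For (b), choose a pattern and coefficients for $P$. Assumption 4 and $|\mu_t|\le1$ imply $\|\beta_t\|_2\le\kappa$. Round $\theta$ toward zero to a multiple of $N^{-1}$, and the coefficients toward zero to multiples of $N^{-4}$. This defines $m$ and $p$, with $p_t=1$ on $B$. The errors in $\mu_t$ for $t\in B$, and in $\pi_t$ and $\log\pi_t$ for $t\notin B$, are at most $N^{-3}$.

From the first time that the running product of $p$ falls below $c/2$, reset $p_t$ to $1$. Under $P$ this almost surely never happens. For given $(B,m_0)$, there are at most $(3TdN^5)^s\le d^{Cs}$ possible results.

The moments $\Psi_B$ have mean at most $TN^{-3}$ in absolute value. For the other moments, set $\mu_0=\theta$, $\mu_{T+1}=Y$ and $w=fW(p)$. By Assumption 1,
$$\Gamma_{[T]}(w,\mu)=\sum_{t=0}^TI_tw_t(\mu_t-\mu_{t+1})$$
has mean zero. In the definition of $\Gamma_{[T]}$, each term with $t\notin B$ equals $I_{t-1}w_t(A_t-p_t)\mu_t$ and has mean $O(N^{-3})$. Remove these terms and replace $\mu$ by $m$. By Lemma S.2(a), the total change in the mean is at most $C/N$. ∎

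**Proof of Lemma S.4.** Markov's polynomial inequality states that a polynomial $g$ of degree at most $L$ satisfies $\|g'\|_\infty\le L^2\|g\|_\infty/x$ on $[-x,x]$. Take $x=L^4$. For odd $g$ we obtain $|g(1)|\le L^{-2}\|g\|_\infty$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-L^4,L^4]$ with total variation at most $L^{-2}$ and $\int g\,d\nu=-g(1)$ for all such odd $g$. Let $\nu'$ be the positive part of $\nu$ plus the reflection of its negative part about zero. Then $\nu'$ is a positive measure of mass at most $L^{-2}$, with the same odd moments as $\nu$. Normalizing $\nu'$ plus a unit mass at $1$ gives the required law. ∎
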